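# The approximability of quantization order: Greedy pivoting, Horn rules, and minimum-trace factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential rounding methods such as GPTQ are standard tools for compressing neural networks. Their error is proportional to the sum of the pivots in an LDL factorization of the layer Hessian, so it depends on the order of the coordinates. We determine, up to lower-order terms in the exponent, how well this order can be chosen in polynomial time. On Hessians with condition number $\kappa$, every order is within a factor $\kappa$ of the optimum, and we prove that a factor $\kappa^{1-o(1)}$ is NP-hard to achieve. In dimension $d$, the usual heuristics can lose a factor $\Omega(d)$. We give a weighted greedy algorithm with ratio $O(d/\log d)$, and we rule out a ratio $d^{1-o(1)}$ under the Exponential Time Hypothesis. The lower bounds rest on an encoding of Horn deduction by Gaussian conditioning. The same bounds hold for minimizing the least-squares score over directed acyclic graphs.

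## 1 Introduction

Rounding the weights of a trained network to a coarse grid is a routine step in deploying large models. The widely used GPTQ method [12] rounds one coordinate at a time and adjusts the remaining coordinates to compensate. In the absence of clipping, the effect of the order is known exactly: both the worst-case error and the mean error are proportional to $\operatorname{tr}D$, where $LDL^\top$ is the factorization of the permuted Hessian [5, 6].

Chen et al. [6] therefore formulate the choice of order as the minimization of $\operatorname{tr}D$. They propose a greedy rule, *min-pivot*, as an improvement on the *act-order* rule used with GPTQ. Both rules are heuristics. To our knowledge, it has been open whether any efficient rule comes within a constant, or even a polylogarithmic, factor of the best order.

In this paper, we show that no efficient rule does. In the worst case, none improves substantially on the most elementary guarantees.

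**Contributions.** Let $d$ be the dimension and $\kappa$ the condition number of the Hessian. Our results are as follows.

- We give a polynomial-time algorithm with approximation ratio $O(d/\log d)$ (Theorem 3.2). Min-pivot and act-order have worst-case ratio $\Omega(d)$.
- For every large constant $\kappa$, a ratio of $\kappa/2^{O(\sqrt{\log\kappa})}$ is NP-hard to achieve (Theorem 4.3). An arbitrary order achieves $\kappa$. An analogous result holds for the damped Hessians used by GPTQ.
- Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $d/2^{(\log d)^\gamma}$, for any $\gamma\in(3/4,1)$ (Theorem 5.1).

Thus the optimal exponent is $1$ in both parameters.

**Previous work.** The trace formula for the rounding error is due to Chee et al. [5]. Chen et al. [6] obtain it from an equivalence with Babai's nearest plane algorithm. Min-pivot is known in communications as sorted QR decomposition [24]. Li [17] measures its benefit experimentally after a random rotation.

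In structure learning, the same objective is the least-squares score, and its minimizers are called minimum-trace DAGs [1]. For linear models with equal noise variances, the true DAG minimizes this score [18], and a greedy rule finds its order [8]. Rajendran et al. [21] formulate that rule as vertex-greedy score minimization and isolate the property it needs: conditioning can only lower a local score. Our algorithm runs their forward phase with weights, and Lemma 3.1 uses the same property. The classical hardness theorem for structure learning [9] concerns exact optimization of a score for discrete data, and does not cover this objective.

Our second lower bound passes through the problem of finding a minimum-weight satisfying assignment of a monotone circuit. For circuits of size $s$, this is NP-hard to approximate within $2^{(\log s)^{1-o(1)}}$ [10], and polynomial hardness is known under a planted dense subgraph conjecture [4]. We need a factor $s^{1-o(1)}$. We obtain it under ETH by combining a hashing construction of Marx [20] with the disperser and self-composition techniques of Umans [23].

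## 2 Background

Let $H$ be a rational positive definite $d\times d$ matrix and let $X\sim\mathcal N(0,H)$. For $i\notin A\subseteq[d]$, write
$$\operatorname{var}(i\mid A)=\min_{c\in\mathbb R^A}\ \mathbb E\Big(X_i-\sum_{j\in A}c_jX_j\Big)^2. \tag{1}$$
Given an ordering $\pi$ of $[d]$, let $\operatorname{pre}_\pi(i)$ be the set of indices that precede $i$. The *pivots* $D_i(\pi)=\operatorname{var}(i\mid\operatorname{pre}_\pi(i))$ are the diagonal entries of $D$ in the factorization $LDL^\top$ of the permuted matrix. The *minimum-trace problem* is
$$\mathrm{OPT}(H)=\min_\pi S(\pi),\qquad S(\pi)=\sum_{i=1}^d D_i(\pi). \tag{2}$$
An algorithm has *ratio* $\alpha$ if its output always satisfies $S(\pi)\le\alpha\,\mathrm{OPT}(H)$.

We use three immediate consequences of (1).

- **(F1)** If $A\subseteq A'$, then $\operatorname{var}(i\mid A')\le\operatorname{var}(i\mid A)$.
- **(F2)** $\lambda_{\min}(H)\le\operatorname{var}(i\mid A)\le H_{ii}\le\lambda_{\max}(H)$.
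- **(F3)** If $X_i=V+V'$, where $V$ is centered and independent of $(V',X_A)$, then $\operatorname{var}(i\mid A)\ge\mathbb EV^2$.

By (F2), every ordering has ratio at most $\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$.

**Sequential rounding.** Replacing $w\in\mathbb R^d$ by $\hat w\in\mathbb Z^d$ incurs the loss $(w-\hat w)^\top H(w-\hat w)$. In the permuted coordinates, this equals $\sum_iD_ie_i^2$ with $e=L^\top(w-\hat w)$. GPTQ visits the coordinates in the reverse of the order $\pi$ and chooses $\hat w_i$ so that $|e_i|\le1/2$. Its worst-case loss is $S(\pi)/4$, and its mean loss for uniform $w\in[0,1]^d$ is $S(\pi)/12$ [5, 6]. So (2) is exactly the problem of finding the best rounding order, under either criterion.

**Ordering heuristics.** In our convention, act-order sorts the indices by increasing $H_{ii}$. Min-pivot repeatedly appends the index with the smallest variance given those already chosen.

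**Notation.** Logarithms are in base $2$ unless indicated. For a subset $T$ of a finite ground set, $\operatorname{dens}(T)$ is the fraction of the ground set that lies in $T$. We use ETH [15] only through its consequence that 3SAT on $n$ variables has no deterministic $2^{o(n)}$-time algorithm. All our algorithms and reductions are deterministic.

## 3 The weighted greedy algorithm

A greedy pass controls the largest pivot, whereas (2) concerns their sum. We narrow the difference by guessing roughly where the large pivots of an optimal ordering lie.

> **Algorithm 1: Weighted greedy search**
>
> **Input:** Matrix $H$, integer $1\le m\le d$.
>
> 1. Split $[d]$ into $m$ nonempty groups, each of size at most $\lceil d/m\rceil$.
> 2. For each vector of positive integers $(b_1,\dots,b_m)$ with sum at most $2m$:
>    - Set $a_i=b_j$ for every $i$ in group $j$.
>    - *(Greedy pass.)* Starting from the empty list $T$, repeatedly append an index $i\notin T$ that minimizes $\operatorname{var}(i\mid T)/a_i$.
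> 3. **Return** the ordering with the smallest score among those found.

**Lemma 3.1.** *For any positive weights $a_i$, the greedy pass minimizes $\max_iD_i(\pi)/a_i$ over all orderings.*

**Theorem 3.2.** *Algorithm 1 has ratio $2\lceil d/m\rceil$. With $m=\lceil\log d\rceil$, it runs in polynomial time and has ratio $O(d/\log d)$.*

Lemma 3.1 is an instance of Lawler's argument for bottleneck scheduling [16]. Gaining a logarithmic factor by partitioning is also a familiar device [14]. The proofs for this section are in Appendix A.

**Computational complexity.** There are $\binom{2m}{m}\le4^m$ greedy passes. Each is a pivoted LDL factorization and takes $O(d^3)$ arithmetic operations on rationals of polynomial length.

**Comparison to existing heuristics.** Min-pivot is the greedy pass with equal weights. The additional passes give an asymptotic improvement.

**Proposition 3.3.** *Min-pivot has ratio at most $d$. For every odd $d\ge5$, there is a matrix on which min-pivot and act-order both lose a factor of at least $(d-1)/10$.*

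### 3.1 Connection to least-squares DAG learning

Consider minimizing $\mathbb E\|X-W^\top X\|^2$ over matrices $W$ whose support is a DAG. This is the unpenalized objective of NOTEARS [25]. By (1), its minimum over the matrices with topological order $\pi$ is $S(\pi)$. Regression turns an ordering into a DAG, and topological sorting turns a DAG into an ordering, neither at any increase in cost. All our bounds therefore apply to this problem too.

## 4 Horn rules and hardness via the condition number

Conditioning on a few expensive variables can make others cheap, and these can make still others cheap. We show that such cascades can simulate any system of Horn rules.

### 4.1 Horn systems, keys, and Gaussian conditioning

**Definition 4.1.** A *Horn system* $\mathcal R$ consists of a finite set $U$ of *tokens*, a price $p_u=4^{J_u}$ for each token (with $J_u\ge0$ an integer), and a set of rules $B\to h$. Here the *body* $B$ is a subset of $U$ and the *head* $h$ lies in $U\setminus B$. A set $T\subseteq U$ is a *key* if all of $U$ can be derived from it, where a derivation step adds the head of a rule whose body is already present. Let $\operatorname{key}(\mathcal R)$ be the least total price of a key.

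To each token $u$ we attach a latent variable $Z_u$. We create one observed variable for each token, and a *ladder* of observed variables for each rule $\rho=(B\to h)$:
$$Y_u=2^{J_u}Z_u+\xi_u,\qquad Y_{\rho,j}=\sum_{u\in B}2^{J_u}Z_u+2^jZ_h+\xi_{\rho,j}\quad(0\le j\le J_h). \tag{3}$$
All the $Z$'s and $\xi$'s are independent standard Gaussians. Let $H_{\mathcal R}$ be the covariance matrix of the $Y$'s, which has integer entries.

The sum over $B$ makes the ladder expensive until the body is known. After that, the ladder reveals $Z_h$ gradually, with a small pivot at each step.

**Lemma 4.2.** *Suppose that prices are at most $P$, bodies have at most $\beta$ tokens, and each token occurs in at most $\Delta$ rules. Let $d$ be the dimension of $H_{\mathcal R}$. Then*
$$\operatorname{key}(\mathcal R)+d\ \le\ \mathrm{OPT}(H_{\mathcal R})\ \le\ \operatorname{key}(\mathcal R)+(\beta+5)d.$$
*Moreover, with $F=1+\Delta(1+\log_4P)$, we have $d\le F|U|$, and the eigenvalues of $H_{\mathcal R}$ lie in $[1,\,1+(\beta+1)FP]$.*

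The proof is in Appendix B.

### 4.2 Hardness for bounded condition number

We can now state our first lower bound.

**Theorem 4.3.** *There is an absolute constant $c$ such that, for every sufficiently large fixed $\kappa$, it is NP-hard to approximate $\mathrm{OPT}(H)$ within a factor $\kappa/2^{c\sqrt{\log\kappa}}$. This holds for integer matrices with eigenvalues in $[1,\kappa]$.*

In practice, GPTQ replaces a Hessian $H_0\succeq0$ by its *$\theta$-damped* version $H_0+\theta\,(\operatorname{tr}H_0/d)\,\mathrm{Id}$.

**Corollary 4.4.** *On $\theta$-damped matrices, every ordering has ratio at most $1+1/\theta$. For every $\varepsilon>0$ and every sufficiently small rational $\theta>0$, achieving ratio $(1/\theta)^{1-\varepsilon}$ on these matrices is NP-hard.*

The proofs are in Appendix C. We make two remarks on the argument.

1. A large gap for $\operatorname{key}(\mathcal R)$ is not sufficient. The condition number grows with the price and the degrees, and the gap must be almost as large as the condition number.
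2. We build a layer of rules that increases the density of a suitable set by a factor $r$ in the satisfiable case. In the other case it increases every density by a factor of at most $4$, up to a small additive error. Stacking $t$ layers with $r=2^t$ gives a gap of $2^{t^2-O(t)}$, while the degrees remain $2^{O(t)}$.

## 5 Hardness via the dimension

The matrices in Theorem 4.3 have dimension far larger than the gap. To match Theorem 3.2, we need a different source of Horn systems.

**Theorem 5.1.** *Assume ETH and fix $\gamma\in(3/4,1)$. No polynomial-time algorithm for the minimum-trace problem has ratio $d/2^{(\log d)^\gamma}$. In particular, none has ratio $d^{1-\varepsilon}$ for any fixed $\varepsilon>0$.*

A *monotone circuit* has AND and OR gates of fan-in at most two, one of which is the output. Every AND gate has at least one argument, and an OR gate with no arguments is false. The size of the circuit is its number of nodes, including inputs. Let $\operatorname{wt}(C)\in\{1,2,\dots,\infty\}$ be the least number of true inputs in a satisfying assignment of $C$.

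**Lemma 5.2.** *From a monotone circuit $C$ of sufficiently large size $s$, one can compute in polynomial time a number $P$ and an integer matrix $H\succ0$ of dimension $s\le d=O(s\log s)$ such that*
$$P\min\{\operatorname{wt}(C),s\}\le\mathrm{OPT}(H)\le8P\operatorname{wt}(C).$$

The next lemma provides a circuit whose gap is almost as large as its number of inputs.

**Lemma 5.3.** *Let $g\ge3$ and let $\varphi$ be a 3CNF formula on $g^4$ variables. In time $2^{O(g^3)}$, one can construct a monotone circuit $C$ with $n$ inputs, together with numbers $w_{\rm yes}$ and $w_{\rm no}\le n$, such that*
$$2^{g^2}\le n\le2^{g^2+O(g\log g)},\qquad \frac{w_{\rm no}}{w_{\rm yes}}=\frac{2^{g^2}}{2g^3}.$$
*If $\varphi$ is satisfiable, then $\operatorname{wt}(C)\le w_{\rm yes}$. Otherwise, $\operatorname{wt}(C)\ge w_{\rm no}$.*

This circuit may have far more gates than inputs. When it is composed with itself, however, each further level multiplies the size only by about the number of inputs. After enough levels, the gap is almost as large as the whole circuit. The proofs are in Appendix D.

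## 6 Discussion

The best polynomial-time ratio for choosing the order of sequential rounding is $\kappa^{1-o(1)}$ unless P $=$ NP, and $d^{1-o(1)}$ under ETH. A substantially better guarantee must therefore use further structure in the Hessian. The equal-variance condition is one example: under it, a single greedy pass is optimal [21].

These are worst-case, asymptotic results for unclipped rounding. In particular, Corollary 4.4 gives no numerical bound at a specific damping level such as $\theta=0.01$. It remains open whether a ratio of $d^{1-\varepsilon}$ can be ruled out assuming only P $\ne$ NP, and what the exact lower-order factors are.

# Supplementary material

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Fix any ordering $\pi'$ and let $\tau=\max_iD_i(\pi')/a_i$. At a given step of the greedy pass, let $j$ be the first index of $\pi'$ that is not in $T$. Then $\operatorname{pre}_{\pi'}(j)\subseteq T$, so (F1) gives $\operatorname{var}(j\mid T)/a_j\le\tau$. The index actually chosen minimizes this quantity, so it also satisfies the bound. ∎

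### A.2 Proof of Theorem 3.2

Fix an optimal ordering and let $M_j$ be its largest pivot in group $j$. Then $\sum_jM_j\le\mathrm{OPT}$. The positive integers $b_j=\lceil mM_j/\mathrm{OPT}\rceil$ therefore have sum at most $2m$, so the algorithm tries them.

With these weights, the optimal ordering has $D_i/a_i\le\mathrm{OPT}/m$ for every $i$. By Lemma 3.1, so does the greedy ordering $\pi$. Hence
$$S(\pi)\le\frac{\mathrm{OPT}}m\sum_ia_i\le\frac{\mathrm{OPT}}m\cdot\lceil d/m\rceil\cdot2m.$$
For $m=\lceil\log d\rceil$, there are at most $4^m\le4d^2$ passes. ∎

### A.3 Proof of Proposition 3.3

By Lemma 3.1 with equal weights, each pivot chosen by min-pivot is at most $\mathrm{OPT}$. This gives the ratio $d$.

For the lower bound, let $d=2m+1$ with $m\ge2$. From independent standard Gaussians, form
$$V_0=2Z_0,\qquad V_j=2Z_0+Z_j/m,\qquad G_j=Z_j+\xi_j/m\qquad(1\le j\le m).$$
These variables are linearly independent. The ordering $V_0,\dots,V_m,G_1,\dots,G_m$ has score $4+2m/m^2\le5$.

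The $G_j$ are independent and have variance $1+1/m^2<4$. By (F3), each $V_j$ has variance at least $4$ given any set of $G$'s. Both heuristics therefore place all the $G_j$ first, and their score is at least $m$. ∎

## B Proof of Lemma 4.2

**Lower bound.** Define the *guards* of $Y_u$ to be $\{u\}$, and the guards of $Y_{\rho,j}$ to be the body of $\rho$. Fix an ordering $\pi$. A token $u$ *first appears* at the earliest variable whose formula in (3) contains $Z_u$. Let $T$ be the set of tokens that are guards of the variable at which they first appear.

We claim that $T$ is a key, by induction on the position of first appearance. A token outside $T$ first appears as the head of some rule $\rho$. Each token in the body of $\rho$ either appeared earlier, and is derivable by induction, or first appears at this same variable, and belongs to $T$. So the head is derivable.

Now consider any observed variable. Let $V$ be the sum of its noise term and the terms $2^{J_u}Z_u$ for the guards $u$ that first appear there. Then $V$ is independent of the remaining terms and of all earlier variables jointly. By (F3), the pivot is at least $1$ plus the total price of those guards. Summing over the variables gives
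$$S(\pi)\ge d+\sum_{u\in T}p_u\ge d+\operatorname{key}(\mathcal R).$$

**Upper bound.** For a rule $\rho=(B\to h)$, put $\bar Y=\sum_{u\in B}Y_u$ and $\bar\xi=\sum_{u\in B}\xi_u$. From (3),
$$
\begin{aligned}
Y_{\rho,0}-\bar Y&=Z_h+\xi_{\rho,0}-\bar\xi,\\
Y_{\rho,j}-2Y_{\rho,j-1}+\bar Y&=\xi_{\rho,j}-2\xi_{\rho,j-1}+\bar\xi\qquad(1\le j\le J_h),\\
Y_h-Y_{\rho,J_h}+\bar Y&=\xi_h-\xi_{\rho,J_h}+\bar\xi.
\end{aligned}
$$
Each right-hand side has variance at most $\beta+5$. Suppose that $Y_u$ has been placed for every $u\in B$. By (1), we can then append $Y_{\rho,0},\dots,Y_{\rho,J_h},Y_h$, in this order, with every pivot at most $\beta+5$.

Take a cheapest key $T$ and first place $Y_u$ for all $u\in T$. These pivots are at most $p_u+1$. Next, follow a derivation of $U$ from $T$. For each newly derived token, append the ladder of the rule used and then the token's own variable. Finally, append the unused ladders, each in increasing order of $j$; the first two identities bound their pivots. The score is at most $\operatorname{key}(\mathcal R)+(\beta+5)d$.

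**Dimension and eigenvalues.** We have $H_{\mathcal R}=\mathrm{Id}+AA^\top$, where $A$ is the matrix of coefficients of the $Z$'s in (3). Its entries lie in $[0,\sqrt P]$. Each row has between $1$ and $\beta+1$ nonzero entries, and each column has at most $F$. Hence $d\le F|U|$, and $\|A\|_2^2\le\|A\|_1\|A\|_\infty\le(\beta+1)FP$. ∎

## C Proofs for Section 4.2

We use two standard results.

**Fact C.1 (Label Cover [3, 22]; see [11]).** *There is an absolute constant $c_0$ such that the following problem is NP-hard for every fixed $\eta\in(0,1/2)$. The input is a $k$-regular bipartite multigraph, an alphabet $\Sigma$, and a set of accepted pairs of labels for each edge, where $k,|\Sigma|\le\eta^{-c_0}$. The task is to distinguish between these cases:*

- *YES: some labeling of the vertices is accepted on all edges.*
- *NO: every labeling is accepted on at most an $\eta$ fraction of the edges.*

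The usual construction is biregular. Replacing each vertex by as many copies as its degree, with a copy of each edge between every pair of copies of its endpoints, makes it regular and preserves its value.

**Fact C.2 (Expanders; see [2, Chapter 21]).** *There are absolute constants $k_0$ and $\lambda_0<1$ such that, for every $N$, a $k_0$-regular multigraph on $N$ vertices (with loops allowed) can be built in polynomial time whose nontrivial normalized eigenvalues have absolute value at most $\lambda_0$.*

Fix an even integer $t\ge2$ and set
$$r=2^t,\qquad\mu=4^{-t}/12,\qquad\eta=\mu/r^2.$$
Take an instance from Fact C.1, so that $k,|\Sigma|\le2^{O(t)}$. All implied constants in this appendix are absolute.

### C.1 One layer

Let $b\ge2$ be the least integer with $r^{b-1}\ge|\Sigma|$, so that $r^b\le2^{O(t)}$. Identify the labels with distinct vectors in $\mathbb F_r^b$ whose first coordinate is $1$. Any two of these vectors are linearly independent. Define
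$$I=\{(v,e,x): e\text{ is an edge},\ v\text{ is an endpoint of }e,\ x\in\mathbb F_r^b\}.$$
Let $I_v$ be the set of elements with first entry $v$. All these sets have size $kr^b$. For a label $\sigma$, let
$$I_{v,\sigma}=\{(v,e,x)\in I_v:\langle\sigma,x\rangle=0\}.$$
Within $I_v$, each $I_{v,\sigma}$ has density $1/r$, and the intersection of two of them has density $1/r^2$.

We introduce a *base rule* $I_{u,\sigma}\cup I_{v,\sigma'}\to i$ for each edge $e=(u,v)$, each pair $(\sigma,\sigma')$ accepted on $e$, and each $i\in I$ with middle entry $e$. The body and head will later be placed in different copies of $I$. Bodies have size at most $2^{O(t)}$, and each element occurs in at most $2^{O(t)}$ base rules. For $T\subseteq I$, let $\Gamma(T)$ be the set of heads of the base rules whose bodies lie in $T$.

**Lemma C.3.** *In the YES case, some $T^*\subseteq I$ of density $1/r$ satisfies $\Gamma(T^*)=I$. In the NO case, every $T\subseteq I$ satisfies*
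$$\operatorname{dens}(\Gamma(T))\le4\operatorname{dens}(T)+\mu.$$

*Proof.* In the YES case, take $T^*=\bigcup_vI_{v,\sigma(v)}$ for a labeling $\sigma$ that is accepted on all edges.

In the NO case, we use the list-decoding argument of covering reductions [19]. Say that an edge *fires* if the body of one of its rules lies in $T$. Every edge is the middle entry of equally many elements, so $\operatorname{dens}(\Gamma(T))$ is the fraction of edges that fire.

Call $v$ *heavy* if $T$ contains more than half of $I_v$, and *light* otherwise. At most a $2\operatorname{dens}(T)$ fraction of the vertices are heavy. By regularity, at most a $4\operatorname{dens}(T)$ fraction of the edges have a heavy endpoint.

For a light vertex $v$, the list $\{\sigma:I_{v,\sigma}\subseteq T\}$ has fewer than $r$ labels. Indeed, by inclusion–exclusion, any $r$ of the sets $I_{v,\sigma}$ cover at least a $1-\binom r2/r^2>1/2$ fraction of $I_v$. Give each light vertex with a nonempty list an independent uniform label from its list, and label the other vertices arbitrarily. A firing edge with two light endpoints accepts with probability at least $1/r^2$. Such edges therefore make up at most an $r^2\eta=\mu$ fraction of all edges. ∎

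### C.2 Stacking the layers

Let $N=|I|^t$, which is even. The tokens of our Horn system $\mathcal R$ are $\{0,\dots,t\}\times I^t$, and the first entry of a token is its *layer*. Every token has price $P=r^t=4^{t^2/2}$. There are two kinds of rules.

- *Forward rules.* For each $\ell\in\{1,\dots,t\}$, fixing all coordinates of $I^t$ except the $\ell$th gives a *line*, which is a copy of $I$. On each such line, include every base rule, with its body in layer $\ell-1$ and its head in layer $\ell$.
- *Return rules.* Take an $O(t)$th power of the graph in Fact C.2, on vertex set $I^t$, so that its degree is $2^{O(t)}$ and its nontrivial normalized eigenvalues have absolute value at most $\sqrt\mu$. For each $z\in I^t$, include the rule with head $(0,z)$ and body $\{(t,z'):z'\text{ is adjacent to }z\}$.

**Lemma C.4.** *In the YES case, $\operatorname{key}(\mathcal R)\le N$. In the NO case, $\operatorname{key}(\mathcal R)>\mu PN$.*

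*Proof.* In the YES case, start from $(T^*)^t$ in layer $0$. Its price is $PN/r^t=N$. By induction on $\ell$, the forward rules derive $I^\ell\times(T^*)^{t-\ell}$ in layer $\ell$. So layer $t$ is filled, and the return rules then fill layer $0$. Since $\Gamma(I)=I$, the forward rules fill all remaining layers.

In the NO case, suppose that some key has at most $\mu N$ tokens. Derive tokens from it one at a time, and stop when exactly half of layer $t$ is present. Let $x_\ell$ be the density of the tokens present in layer $\ell$ at that moment, so that $x_t=1/2$.

Let $f$ be the indicator of the tokens present in layer $t$, and let $M$ be the normalized adjacency matrix of the expander. For uniform $z\in I^t$,
$$\mathbb E\big(Mf(z)-\tfrac12\big)^2\le\mu\,\mathbb E\big(f(z)-\tfrac12\big)^2=\mu/4.$$
A return rule can have derived $(0,z)$ only if $Mf(z)=1$. By the display, this holds for at most a $\mu$ fraction of the $z$. Adding the tokens of the key gives $x_0\le2\mu$.

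For $\ell\ge1$, apply Lemma C.3 to each line in direction $\ell$, average over the lines, and add the tokens of the key. This gives $x_\ell\le4x_{\ell-1}+2\mu$. Equivalently, $x_\ell+\frac23\mu\le4(x_{\ell-1}+\frac23\mu)$. Therefore $x_t\le\frac83\mu4^t=\frac29$, a contradiction. ∎

### C.3 Proof of Theorem 4.3

The system $\mathcal R$ has $(t+1)N$ tokens, and $\beta,\Delta,F\le2^{O(t)}$. By Lemmas 4.2 and C.4, there is an absolute constant $c_1$ such that:

- the eigenvalues of $H_{\mathcal R}$ lie in $[1,2^{t^2+c_1t}]$;
- in the YES case, $\mathrm{OPT}\le2^{c_1t}N$;
- in the NO case, $\mathrm{OPT}>2^{t^2-c_1t}N$.

Given a sufficiently large $\kappa$, choose the largest even $t$ with $t^2+c_1t\le\log\kappa$. Then $t\le\sqrt{\log\kappa}$ and $t^2\ge\log\kappa-O(t)$. The gap is therefore at least
$$2^{t^2-2c_1t}\ge\kappa/2^{O(\sqrt{\log\kappa})}.$$
Since $t$ is a constant, the reduction takes polynomial time. ∎

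### C.4 Proof of Corollary 4.4

For the $\theta$-damped version of $H_0$, (F2) gives
$$\theta\operatorname{tr}H_0\le S(\pi)\le(1+\theta)\operatorname{tr}H_0$$
for every $\pi$. This proves the first claim.

Conversely, suppose that $H$ has condition number at most $1/\theta$. Then
$$H_0=H-\frac{\theta}{1+\theta}\cdot\frac{\operatorname{tr}H}{d}\,\mathrm{Id}$$
is positive semidefinite and has trace $\operatorname{tr}H/(1+\theta)$. Its $\theta$-damped version is therefore $H$. Now apply Theorem 4.3 with $\kappa=1/\theta$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.2

Let $P$ be the least power of $4$ that is at least $s^2$. The tokens are the nodes of $C$. Inputs have price $P$, and gates have price $P^2$.

Each AND gate is the head of one rule, whose body is its set of arguments. Each OR gate is the head of one rule for each argument. We also include a rule from the output gate to every other token, as in reductions to target set selection [7]. There are at most $3s$ rules, and $\beta\le2$. Each ladder has $O(\log s)$ variables, so $s\le d=O(s\log s)$. In particular, $d\le P$ for large $s$.

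The true inputs of any satisfying assignment form a key. Conversely, a key that contains a gate has price at least $P^2\ge Ps$. A key that consists only of inputs must derive the output using gate rules alone, so it satisfies $C$. Thus
$$P\min\{\operatorname{wt}(C),s\}\le\operatorname{key}(\mathcal R)\le P\operatorname{wt}(C).$$
Lemma 4.2 completes the proof, since $7d\le7P\le7P\operatorname{wt}(C)$. ∎

### D.2 Proof of Lemma 5.3

We use the following explicit expander.

**Fact D.1 ([13, Theorem 3.3]).** *Let $q$ be a prime power, let $\ell,m,a$ be positive integers, and let $E$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $\ell$, put $f_j=f^{a^j}\bmod E$ and*
$$N(f)=\{(y,f_0(y),\dots,f_{m-1}(y)):y\in\mathbb F_q\}\subseteq\mathbb F_q^{m+1}.$$
*For any $K\le a^m$ distinct such polynomials, the union of the sets $N(f)$ has at least $K\big(q-(\ell-1)(a-1)m\big)$ elements.*

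**Local assignments.** Split the variables of $\varphi$ into $g$ blocks of size $g^3$. For each set $\tau$ of three blocks, let $\Lambda_\tau$ be the set of assignments to those blocks that satisfy every clause whose variables all lie in them. For $\lambda\in\Lambda_\tau$ and $i\in\tau$, let $\lambda_i\in\{0,1\}^{g^3}$ be the assignment to block $i$. The disjoint union $\Lambda$ of the sets $\Lambda_\tau$ has size at most $g^32^{3g^3}\le2^{4g^3}$.

**Inputs.** Apply Fact D.1 with
$$\ell=4g^2,\qquad m=g,\qquad a=2^g,\qquad K=2^{g^2},$$
and with $q$ the power of two in $[8g^32^g,\,16g^32^g)$. The polynomial $E$ can be found by exhaustive search in time $2^{O(g^3)}$. Since $q^\ell\ge|\Lambda|$, we may identify the local assignments with distinct polynomials of degree less than $\ell$.

The circuit has an input $x_v$ for each $v\in\mathbb F_q^{g+1}$. Thus $n=q^{g+1}$, which satisfies the stated bounds. Say that $\lambda$ is *on* if $x_v$ is true for every $v\in N(\lambda)$. Because $(\ell-1)(a-1)m\le q/2$, Fact D.1 gives:
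$$\text{if fewer than }Kq/2\text{ inputs are true, then fewer than }K\text{ local assignments are on.} \tag{4}$$
Set $w_{\rm yes}=g^3q$ and $w_{\rm no}=Kq/2$. These have the required ratio, and $w_{\rm no}\le n$.

**The circuit.** Let $Q$ be the least power of two greater than $9K^2g^3$. Regard each string in $\{0,1\}^{g^3}$ as the coefficient vector of a polynomial over $\mathbb F_Q$, and write $\lambda_i(z)$ for the value of $\lambda_i$ at $z$. Following the hashing construction of [20], define
$$C=\bigwedge_{z\in\mathbb F_Q}\ \ \bigvee_{y\in\mathbb F_Q^g}\ \ \bigwedge_\tau\ \ \bigvee_{\substack{\lambda\in\Lambda_\tau\\ \lambda_i(z)=y_i\ \forall i\in\tau}}\ \ \bigwedge_{v\in N(\lambda)}x_v.$$
Since $Q=2^{O(g^2)}$, this circuit can be written down with fan-in two in time $2^{O(g^3)}$.

**Completeness.** Given a satisfying assignment of $\varphi$, turn on its restriction to each $\tau$. This requires at most $\binom g3q\le w_{\rm yes}$ true inputs. For each $z$, let $y_i$ be the value at $z$ of the $i$th block of the assignment. This choice of $y$ shows that $C$ accepts.

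**Soundness.** Suppose that $C$ accepts with fewer than $w_{\rm no}$ true inputs. By (4), fewer than $3K$ strings occur as blocks of local assignments that are on. Two distinct strings agree, as polynomials, at fewer than $g^3$ points. Since $Q>9K^2g^3$, there is a point $z$ at which all these strings take distinct values.

For this $z$, acceptance provides a vector $y$ and, for each $\tau$, an assignment $\lambda^\tau\in\Lambda_\tau$ that is on and satisfies $\lambda_i^\tau(z)=y_i$ for all $i\in\tau$. By the choice of $z$, we have $\lambda_i^\tau=\lambda_i^{\tau'}$ whenever $i\in\tau\cap\tau'$. The $\lambda^\tau$ are therefore restrictions of a single global assignment. Every clause lies within some $\tau$, so this assignment satisfies $\varphi$. ∎

### D.3 Proof of Theorem 5.1

Choose a rational $\delta\in(0,1)$ with $(4-\delta)\gamma>3$. Given a 3CNF formula, pad its number of variables to the next fourth power $g^4$. We may assume that $g$ is large. Let $C$ be the circuit from Lemma 5.3, and set $t=\lceil g^{2-\delta}\rceil$.

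Define $C_1=C$, and let $C_{j+1}$ be $C$ applied to the outputs of $n$ disjoint copies of $C_j$. To satisfy $C_{j+1}$, one must satisfy at least $\operatorname{wt}(C)$ of these copies, and a suitable choice of that many suffices. Hence
$$\operatorname{wt}(C_t)=\operatorname{wt}(C)^t.$$

The circuit $C_t$ has $n^t$ inputs and consists of at most $n^t$ copies of $C$. Its size $s$ therefore satisfies $n^t\le s\le2^{O(g^3)}n^t$. Apply Lemma 5.2 to $C_t$. Since $tg\log g=O(g^3)$, the resulting dimension satisfies
$$tg^2\le\log d\le tg^2+O(g^3). \tag{5}$$

If the formula is satisfiable, then $\mathrm{OPT}\le8Pw_{\rm yes}^t$. Otherwise $\mathrm{OPT}\ge Pw_{\rm no}^t$, because $w_{\rm no}^t\le n^t\le s$. The ratio of these two bounds is
$$\frac18\left(\frac{2^{g^2}}{2g^3}\right)^t\ge2^{tg^2-O(g^3)}\ge\frac d{2^{O(g^3)}}.$$
By (5), $(\log d)^\gamma\ge g^{(4-\delta)\gamma}$, which grows faster than $g^3$. For large $g$, the gap thus exceeds $d/2^{(\log d)^\gamma}$.

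An algorithm with that ratio would return an ordering of score less than $Pw_{\rm no}^t$ exactly when the formula is satisfiable. The score of an ordering can be computed exactly in polynomial time. If the algorithm also ran in polynomial time, we could decide 3SAT on $g^4$ variables in time $2^{O(g^{4-\delta})}=2^{o(g^4)}$, contradicting ETH. ∎
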